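\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Label Propagation for Domain Adaptation\\ in Quasi-Polynomial Time}
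\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for unsupervised domain adaptation look for a classifier that fits the labelled source and gives equal labels to similar unlabelled points. Such a classifier is known to be accurate on the target when the similarity graph expands. However, finding one is a non-convex problem. Even for linear classifiers, the known general methods take time exponential in a power of the dimension $d$ or of the inverse margin $1/\gamma$. In this paper, we give a quasi-polynomial algorithm. It sees only independent source examples and independent edges of the graph, and assumes no parametric form for either domain. It solves one convex problem per class and labels a new point by the values of a few zero-sum games. For constant expansion and accuracy it runs in time $(d/\gamma)^{O(\log(1/\gamma))}$. More generally, it carries labels across $\ell$ edges of the unseen population graph in time $\exp(\ell\cdot\mathrm{polylog}(\ell d/\gamma))$. A reduction from learning with errors shows that, under a standard hardness hypothesis, this exponent is optimal up to logarithmic factors.
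\end{abstract}

\section{Introduction}

A classifier trained on one dataset often has to be used on another for which nobody has collected labels. One successful response is transductive. The unknown target labels are treated as variables, and the learner is asked both to fit the source and to give the same label to similar points. \citet{sener} did this by alternating between a graph cut, which assigns the labels, and a gradient step, which learns an asymmetric similarity between the domains. Self-training and consistency regularization follow the same plan.

Two questions decide whether the plan is sound. Is a solution of the joint problem correct on the target? Can a solution be found? The first has a good answer: it suffices that the similarity graph of the population expands within each class \citep{bby,wei,cai}. The second has remained open under that assumption, even for two linearly separable classes. In high dimension, independently sampled edges typically share no endpoints, so propagating labels along them achieves nothing. The classifier itself has to carry a label from one edge to the next. One could try to grow a region on which the current classifier is trusted, but certifying such a region for halfspaces is at least as hard as learning DNF formulas \citep{kk,kpsv}.

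Our algorithm never certifies a region. For each class it learns a function that behaves like graph distance from the source examples of that class. The function is zero on those examples, exceeds a chosen horizon $t$ on the other source examples, and changes by at most one along almost every edge of the population. We show that such functions can be learned by convex optimization, for every source distribution and every label-preserving distribution of edges (Theorem~\ref{thm:main}). For classes that are linearly separable with margin $\gamma$ in $\R^d$, the time is
\[
(2d/\gamma)^{O(t\log(2t)\log(2/\gamma))}.
\]
The method also covers nearest neighbor rules with a small number of prototypes and an unknown asymmetric metric. If the graph has conductance $\phi$, a horizon of order $1/\phi$, up to a logarithm, gives small target error (Theorem~\ref{thm:target}).

We evaluate the method by proof rather than by experiment. It is quasi-polynomial whenever the margin is inverse polynomial and the conductance is inverse polylogarithmic. Assuming the hardness of learning with errors, the dependence on the horizon is essentially optimal, and no algorithm is polynomial in all of $d$, $1/\gamma$, $1/\phi$ and the inverse accuracy (Theorem~\ref{thm:lower}).

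\section{Related Work}

Our result draws on three areas: (1) unsupervised domain adaptation, (2) transductive learning and co-training, and (3) rational approximation and interpolation.

\textbf{Unsupervised domain adaptation}: The classical bounds control target error by a divergence between the domains \citep{bendavid}. Expansion allows the domains to be far apart. It was used by \citet{wei} for self-training and by \citet{cai} for label propagation under subpopulation shift. \citet{haochen} and \citet{shen} study contrastive learning on a graph of augmented pairs, which is the sampling model we use. These works allow very general classifiers, but they analyze minimizers of an objective and do not show how to compute them. Guarantees for self-training iterations have been proved for symmetric mixture models \citep{frei} and for gradual shifts \citep{kumar}. A separate line lets the learner abstain \citep{gkkm}. Its efficient algorithms assume a structured source, such as the Gaussian or the uniform distribution \citep{chow}, or use membership queries \citep{kpsv}.

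\textbf{Transductive learning and co-training}: Graph cuts and harmonic functions label the vertices of a given finite graph \citep{blumchawla,zhu}. Learning from independent pairs with equal labels is the co-training model of \citet{bm}. \citet{bby} introduced expansion there. Their algorithm needs a class that can be learned from positive examples alone, which excludes halfspaces. For halfspaces, \citet{bb} gave a polynomial algorithm when the two endpoints are independent given the label. \citet{bman} relaxed this to weak dependence, for homogeneous separators with inverse polynomial margin and centered data. These two algorithms are the closest earlier work. They are faster than ours and need far fewer labels, but they require that a single edge already mixes a class, wholly or in part.

\textbf{Rational approximation and interpolation}: The sign function has rational approximations of logarithmic degree \citep{newman}. \citet{brs} combined several of them by clearing denominators, and \citet{kos} and \citet{ks} used this to learn intersections of halfspaces from labelled data. We use both ideas. Extracting a separating function from a certificate of inconsistency is in the spirit of feasible interpolation \citep{pudlak}, and of the use of interpolants to over-approximate reachable sets \citep{mcmillan}. Our lower bound uses the parallel slabs hidden in lattice problems, as \citet{ksh} did for intersections of halfspaces.

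In summary, what is new is a convex certificate, learnable from single edges, that no short path joins two classes, together with a game that turns this certificate into a classifier.

\section{Method}

Section~\ref{sec:def} defines the problem and states the main theorem. Section~\ref{sec:trans} shows how a sequence of matrices labels new points. Section~\ref{sec:adapt} shows how to learn the matrices, and Section~\ref{sec:feat} constructs the features on which they act and completes the proof.

\subsection{Problem Definition}\label{sec:def}

All data lie in a subset $\Omega$ of the unit ball of $\R^d$, and the true labelling is $f:\Omega\to\{1,\dots,K\}$ with $K\ge2$. The learner can draw independent samples of two kinds.
\begin{itemize}
\item \emph{Source examples} $(x,f(x))$, where $x$ follows an unknown distribution $P$ on $\Omega$.
\item Unlabelled \emph{edges} $(x,x')$ from an unknown symmetric distribution $\mu$ on $\Omega\times\Omega$, under which $f(x)=f(x')$ almost surely.
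\end{itemize}
An edge may consist of two augmentations of an image, two views of an object, or a point and its nearest neighbor in a fresh batch. We write $Q$ for the law of one endpoint and $T$ for the target distribution on $\Omega$. The learner cannot ask for the neighbors of a chosen point, so it cannot follow a path.

\begin{definition}\label{def:sep}
Let $0<\gamma\le1$. The labelling $f$ is \emph{$(k,\gamma)$-separable} if the following holds for each class $c$. There are tests $z_i(x)=\ip{w_i}{x}+\theta_i$ with $\|w_i\|+|\theta_i|\le1$, for $i=1,\dots,k$, and a function $g:\{\pm1\}^k\to\{0,1\}$, such that
\[
g(\chi)=\one(f(x)=c)
\]
whenever $x\in\Omega$ and $\chi\in\{\pm1\}^k$ satisfies $\chi_i=\sign z_i(x)$ for every $i$ with $|z_i(x)|\ge\gamma$.
\end{definition}

If each class is separated from the rest by a hyperplane with margin $\gamma$, then $k=1$, whatever the number of classes.

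The definition also covers the nearest neighbor rule of \citet{sener}. Take $J$ labelled prototypes $\hat x_i$ and similarities $s_i(x)=\hat x_i^\top \mathbf{W}x$, where $\mathbf{W}$ is any matrix with $\|\mathbf{W}^\top\hat x_i\|\le1$ for all $i$. Suppose that the best prototype of the correct class beats all prototypes of other classes by $2\gamma$. Use the tests $(s_i-s_j)/2$, for $i$ in class $c$ and $j$ outside it, and let $g=1$ if some $i$ wins all its tests. This gives $k\le J^2/4$, and $k=K-1$ with one prototype per class.

The two domains may use different tests with the same $g$. Embed source points as $(x,1,0,0)/\sqrt2$ and target points as $(0,0,x,1)/\sqrt2$, and concatenate the coefficients. This roughly doubles $d$ and halves $\gamma$. In particular, each domain may have its own unknown metric.

Fix a horizon $t\ge1$. We will learn functions $D_1,\dots,D_K$ from the unit ball to $\{0,\dots,t+1\}$. A point $x\in\Omega$ is \emph{anchored} if $D_{f(x)}(x)=0$ and $D_c(x)=t+1$ for all $c\ne f(x)$. An edge $(x,x')$ is \emph{stretched} if $|D_c(x)-D_c(x')|>1$ for some $c$.

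\begin{theorem}\label{thm:main}
Let $f$ be $(k,\gamma)$-separable, let $P$ and $\mu$ be any distributions as above, and let $\xi,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns $D_1,\dots,D_K$ such that
\[
P(x\text{ is not anchored})+\mu((x,x')\text{ is stretched})\le\xi .
\]
The number of samples, the training time and the time to evaluate the functions at a point are at most
\begin{equation}\label{eq:time}
(2d/\gamma)^{O(kt\log(2kt)\log(2/\gamma))}\cdot\poly\big(K/(\xi\delta)\big).
\end{equation}
\end{theorem}

Throughout, we count real arithmetic operations and treat the eigendecomposition of a symmetric matrix as a polynomial-time primitive. The classes are handled separately, so we fix a class $c$ until the proof of the theorem.

\subsection{Transduction: Labelling by Games}\label{sec:trans}

Let $\Phi$ map the unit ball to unit vectors in a Euclidean space $\cH$, and put $\Pi(x)=\Phi(x)\Phi(x)^\top$. The model is a sequence $\bM=(M_0,\dots,M_t)$ of symmetric matrices on $\cH^{\otimes(t+1)}$. We call the tensor factors \emph{slots} $0,\dots,t$. They stand for the vertices of a path that the learner never observes.

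Let $V$ be the isometry that inserts $\Phi(x)$ in slot $j$, and write $M[j;x]=V^\top MV$ for the resulting matrix on the other slots. Define $M[j;x,x']$ in the same way, by inserting $\Phi(x)$ in slot $j$ and $\Phi(x')$ in slot $j+1$. The \emph{slack} of a source example or an edge is
\begin{align*}
\slack(\bM;x,y)&=\begin{cases}
\lambda_{\min}\big(M_0[0;x]\big)&\text{if }y=c,\\[2pt]
\min_{0\le j\le t}\lambda_{\min}\big(-M_j[j;x]\big)&\text{if }y\ne c,
\end{cases}\\
\slack(\bM;x,x')&=\min_{0\le j<t}\ \min_{(v,v')\in\{(x,x'),(x',x)\}}\lambda_{\min}\big((M_{j+1}-M_j)[j;v,v']\big).
\end{align*}
Positive slack says that a score starts positive at class $c$, increases along an edge, and is negative at the other classes, whatever occupies the remaining slots. So no path of length at most $t$ can join class $c$ to another class using only examples and edges of positive slack.

This is a statement about whole paths, and we need a function of one point. We let two players fill in the rest of the path. A \emph{density matrix} is a positive semidefinite matrix of trace one. On zero slots it is the scalar $1$. Define
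\begin{equation}\label{eq:game}
G_j(x)=\max_{\rho}\min_{\sigma}\ \ip{M_j}{\rho\otimes\Pi(x)\otimes\sigma},
\end{equation}
where $\rho$ ranges over density matrices on the slots before $j$, $\sigma$ ranges over density matrices on the slots after $j$, and the inner product is the trace inner product.

The inner minimum is a smallest eigenvalue. It is concave and $\|M_j\|_F$-Lipschitz in $\rho$. Deterministic projected supergradient ascent therefore computes a number $\hat G_j(x)$ with $|\hat G_j(x)-G_j(x)|\le1/5$, in time polynomial in the size and norm of $M_j$. We set
\begin{equation}\label{eq:D}
D_c(x)=\min\{j:\hat G_j(x)>0\},
\end{equation}
with $D_c(x)=t+1$ if there is no such $j$.

\begin{lemma}\label{lem:game}
If a source example $(x,y)$ has slack at least $1/2$, then $D_c(x)=0$ when $y=c$, and $D_c(x)=t+1$ when $y\ne c$. If an edge $(x,x')$ has slack at least $1/2$, then $|D_c(x)-D_c(x')|\le1$.
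\end{lemma}

\begin{proof}
The payoff in \eqref{eq:game} equals $\ip{M_j[j;x]}{\rho\otimes\sigma}$, so it lies between the extreme eigenvalues of $M_j[j;x]$. If $y=c$, this gives $G_0(x)\ge1/2$. If $y\ne c$, it gives $G_j(x)\le-1/2$ for all $j$. The first claim follows.

For an edge and $j<t$, let $\rho$ be optimal in the game $G_j(x)$. In the game $G_{j+1}(x')$, let the maximizer play $\rho\otimes\Pi(x)$. For every reply $\sigma$,
\begin{align*}
\ip{M_{j+1}}{\rho\otimes\Pi(x)\otimes\Pi(x')\otimes\sigma}
&\ge\ip{M_j}{\rho\otimes\Pi(x)\otimes\Pi(x')\otimes\sigma}+\tfrac12\\
&\ge G_j(x)+\tfrac12 .
\end{align*}
The first inequality uses the slack of the edge. The second holds because $\Pi(x')\otimes\sigma$ is a legal reply in the game $G_j(x)$. Hence $G_{j+1}(x')\ge G_j(x)+1/2$, and so $\hat G_{j+1}(x')>\hat G_j(x)$. This proves $D_c(x')\le D_c(x)+1$ when $D_c(x)<t$, and that inequality is trivial otherwise. Exchanging $x$ and $x'$ finishes the proof.
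\end{proof}

\subsection{Adaptation: Learning the Matrices}\label{sec:adapt}

We learn $\bM$ by minimizing a hinge loss, in which no target label appears:
\begin{equation}\label{eq:loss}
\loss_c(\bM)=\Ex_{x\sim P}\big[1-\slack(\bM;x,f(x))\big]_+ +\Ex_{(x,x')\sim\mu}\big[1-\slack(\bM;x,x')\big]_+ .
\end{equation}
Each slack is a minimum of linear functions of $\bM$, so the loss is convex. Use the norm $\|\bM\|^2=\sum_j\|M_j\|_F^2$. The linear functions have the form $\pm v^\top M_jv$ or $v^\top(M_{j+1}-M_j)v$ with $v$ a unit vector. One source example and one edge therefore give an unbiased subgradient of norm at most $1+\sqrt2<3$, which is computed from eigenvectors.

It remains to show that the loss has a zero of moderate norm. For this it is enough that the indicator of class $c$ is close to a \emph{ratio} of two quadratic forms. Put $\kappa=2t+4$.

\begin{lemma}\label{lem:zero}
Let $A$ and $B$ be symmetric matrices on $\cH$ with $0\preceq A\preceq B$ and $B\succeq I$. Write $a(x)=\ip{A}{\Pi(x)}$ and $b(x)=\ip{B}{\Pi(x)}$, and suppose that
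\begin{equation}\label{eq:ratio}
\left|\frac{a(x)}{b(x)}-\one(f(x)=c)\right|\le\frac1\kappa\qquad\text{for all }x\in\Omega .
\end{equation}
Then some $\bM^*$ has $\loss_c(\bM^*)=0$ and $\|\bM^*\|\le2\kappa\sqrt{t+1}\,(\tr B)^{t+1}$.
\end{lemma}

\begin{proof}
Let $F(x)=\kappa\,a(x)/b(x)$. Then $F\in[\kappa-1,\kappa]$ on class $c$, and $F\in[0,1]$ on the rest of $\Omega$. Set
\[
M_j^*=B^{\otimes j}\otimes\big(\kappa A-2(t-j+1)B\big)\otimes B^{\otimes(t-j)} .
\]
Inserting points in the slots gives
\begin{align*}
M_j^*[j;x]&=b(x)\,\big(F(x)-2(t-j+1)\big)\,B^{\otimes t},\\
(M_{j+1}^*-M_j^*)[j;x,x']&=b(x)b(x')\,\big(F(x')-F(x)+2\big)\,B^{\otimes(t-1)} .
\end{align*}
Here $b\ge1$, and every tensor power of $B$ is at least the identity. If $f(x)=c$, then $F(x)-2(t+1)\ge1$. If $f(x)\ne c$, then $F(x)-2(t-j+1)\le-1$ for all $j\le t$. If $f(x)=f(x')$, then $|F(x')-F(x)|\le1$. Thus almost every source example and edge has slack at least $1$.

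Finally, $\|A\|_F\le\tr A\le\tr B$ and $\|B\|_F\le\tr B$. Since $2(t-j+1)\le\kappa$, we get $\|M_j^*\|_F\le2\kappa(\tr B)^{t+1}$.
\end{proof}

The lemma explains the role of the slots. Along a path, the ratios $F(x_0),\dots,F(x_t)$ have different unknown denominators. Multiplying each ratio by all of the denominators makes the comparisons linear. The factors belonging to unobserved vertices are positive definite, so each comparison can be checked from one edge.

\subsection{Choosing Features}\label{sec:feat}

Set
\[
L=\lceil\log_2(1/\gamma)\rceil,\qquad r=\lceil\log_9(2\kappa k)\rceil,\qquad m=kr(L+1),\qquad\Gamma=d+1+324/\gamma^2 .
\]
We use the normalized polynomial features
\[
\Phi(x)=\frac{(1,x)^{\otimes m}}{(1+\|x\|^2)^{m/2}}\ \in\ \cH=(\R^{d+1})^{\otimes m}.
\]
They do not depend on the unknown tests. The next lemma puts the approximation of \citet{newman} and \citet{brs} in the form we need.

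\begin{lemma}\label{lem:feat}
If $f$ is $(k,\gamma)$-separable, then there are $A$ and $B$ satisfying the hypotheses of Lemma~\ref{lem:zero} with $\tr B\le\Gamma^m$.
\end{lemma}

\begin{proof}
Let $p(z)=\prod_{i=0}^L(1+2^iz)^r$. For $z\ge0$ we have $p(z)\ge1$ and $|1-2^iz|\le1+2^iz$ for all $i$. If $\gamma\le z\le1$, then $2^iz\in[1,2]$ for some $0\le i\le L$, and for this $i$ we have $|1-2^iz|\le(1+2^iz)/3$. Hence
\begin{equation}\label{eq:newman}
p(-z)^2\le9^{-r}p(z)^2\qquad(\gamma\le z\le1).
\end{equation}

For $\chi\in\{\pm1\}^k$ put $p_\chi(x)=\prod_{i=1}^kp(\chi_iz_i(x))$. Then
\[
\sum_\chi p_\chi(x)^2=\prod_{i=1}^k\big(p(z_i(x))^2+p(-z_i(x))^2\big)\ge1 .
\]
Fix $x\in\Omega$ and draw $\chi$ with probability proportional to $p_\chi(x)^2$. Its coordinates are independent. We have $|z_i(x)|\le1$, so by \eqref{eq:newman} each $i$ with $|z_i(x)|\ge\gamma$ has $\chi_i\ne\sign z_i(x)$ with probability at most $9^{-r}$. Let $\pi(x)$ be the probability that $g(\chi)=1$. Definition~\ref{def:sep} gives
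\[
|\pi(x)-\one(f(x)=c)|\le k9^{-r}\le1/(2\kappa).
\]

The polynomial $p_\chi$ is a product of $m$ affine functions, each with coefficient vector of norm at most $1+2^L\le3/\gamma$. So $p_\chi(x)=\ip{u_\chi}{(1,x)^{\otimes m}}$ for a vector with $\|u_\chi\|\le(3/\gamma)^m$. Define
\[
A=2\kappa\,2^m\sum_{\chi:\,g(\chi)=1}u_\chi u_\chi^\top,\qquad B=I+2\kappa\,2^m\sum_\chi u_\chi u_\chi^\top .
\]
Clearly $0\preceq A\preceq B$ and $B\succeq I$. Since $1+\|x\|^2\le2$, the number $Y=b(x)-1$ is at least $2\kappa$. Also $a(x)=Y\pi(x)$. Thus $|a(x)/b(x)-\pi(x)|\le1/(1+Y)\le1/(2\kappa)$, which proves \eqref{eq:ratio}. Finally, $2\kappa\le9^m$ and $2^k\le2^m$, so
\[
\tr B\le(d+1)^m+2\kappa\,2^m2^k(9/\gamma^2)^m\le(d+1)^m+(324/\gamma^2)^m\le\Gamma^m.\qedhere
\]
\end{proof}

\begin{algorithm}[t]
\caption{Label propagation from independent edges}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} source examples, edges, and parameters $d,K,k,\gamma,t,\xi,\delta$
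\STATE Set $R=2\kappa\sqrt{t+1}\,\Gamma^{m(t+1)}$ and $N=\lceil(6KR/(\xi\delta))^2\rceil$
\STATE Draw $N$ source examples and $N$ edges
\FOR{$c=1$ \textbf{to} $K$}
\STATE Start from $\bM=0$
\STATE Take $N$ stochastic subgradient steps of size $R/(3\sqrt N)$ on \eqref{eq:loss}, using the $i$th example and the $i$th edge in step $i$
\STATE Let $\bM^c$ be the average of the $N$ points at which subgradients were taken
\STATE Define $D_c$ from $\bM^c$ by \eqref{eq:game} and \eqref{eq:D}
\ENDFOR
\STATE \textbf{Output:} $D_1,\dots,D_K$ and the classifier $h(x)=\arg\min_cD_c(x)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the standard guarantee for stochastic subgradient descent \citep[Theorem 14.8]{ssbd}. Suppose that a convex function has unbiased subgradient estimates of norm at most $C$. Start from $0$ and take $N$ steps of size $R/(C\sqrt N)$. Then the expected value at the average iterate exceeds the minimum over the ball of radius $R$ by at most $CR/\sqrt N$.

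By Lemmas~\ref{lem:zero} and~\ref{lem:feat}, this minimum is zero for every class. Hence
\[
\Ex\sum_c\loss_c(\bM^c)\le3KR/\sqrt N\le\xi\delta/2 .
\]
By Markov's inequality, the sum is at most $\xi/2$ with probability at least $1-\delta$. By Lemma~\ref{lem:game}, a point that is not anchored, or an edge that is stretched, has hinge loss greater than $1/2$ for some class. The two probabilities in the theorem therefore sum to at most $\xi$.

The matrices have order $(d+1)^{m(t+1)}$, and all iterates have norm at most $R\sqrt N$. Since $m=O(k\log(2kt)\log(2/\gamma))$, all costs are bounded by \eqref{eq:time}.
\end{proof}

\section{Theoretical Results}

Theorem~\ref{thm:main} assumes nothing about how the graph is connected. We now add such assumptions, derive bounds on the target error, and show that the running time cannot be improved by much.

\subsection{Graph Models}

Inequalities between measures are meant to hold on every measurable set. The first model says that the target can be reached from the source by short paths that do not overuse any edge.

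\begin{definition}\label{def:reach}
An instance is \emph{$(\ell,\Lambda,\varepsilon_0)$-reachable}, where $\ell,\Lambda\ge1$, if there is a measure on sequences $(x_0,\dots,x_\ell)$, of total mass at least $1-\varepsilon_0$, with three properties. The marginal of $x_0$ is at most $\Lambda P$. The marginal of $x_\ell$ is at most $T$. For each $j$, the marginal of $(x_{j-1},x_j)$, restricted to $x_{j-1}\ne x_j$, is at most $\Lambda\mu$.
\end{definition}

The learner does not know the paths, and they may use only a small part of the graph. The second model is expansion. We use the edge form of \citet{bby}, and allow many subpopulations as in \citet{cai}.

\begin{definition}\label{def:exp}
An instance is \emph{$(\phi,\alpha)$-expanding}, where $\phi,\alpha\in(0,1]$, if $\Omega$ splits into countably many parts $\Omega_i$ of positive $Q$-measure, with almost no edge joining two parts, such that the following hold. Here $Q_i$ and $\mu_i$ are the conditional laws on part $i$.
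\begin{enumerate}
\item For all $i$ and $S\subseteq\Omega_i$, we have $\mu_i(x\in S,\ x'\notin S)\ge\phi\min\{Q_i(S),1-Q_i(S)\}$.
\item Some set $\Sigma$ has $Q_i(\Sigma)\ge\alpha$ for all $i$, and $Q(\cdot\cap\Sigma)\le P/\alpha$.
\item $T\le Q/\alpha$.
\end{enumerate}
\end{definition}

Thus each subpopulation is well connected, the source covers a part of each, and the graph covers the target. The source and the target may have disjoint supports.

\subsection{Baselines}

Table~\ref{tab} compares guarantees for two linearly separable classes. There are two standard ways to solve the joint problem under expansion. One enumerates the halfspace labellings of a sample. The other replaces the sign function by a polynomial of degree $\tilde O(1/\gamma)$ and solves a convex problem in a kernel space, following \citet{sss}. Recent algorithms for the related problem of learning polyhedra run in time $\exp(\tilde O(\sqrt d))$ \citep{aps,pv}. We know of no earlier method for expanding instances whose time is below $\exp(d^{\Omega(1)})$ for all inverse polynomial margins. Ours is $d^{O(\log d)}$ when $\phi$, $\alpha$ and the accuracy are constant.

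\begin{table}[t]
\centering
\caption{Learning a halfspace with margin $\gamma\le1/2$ from pairs with equal labels. All parameters other than $d$ and $\gamma$ are held constant.}\label{tab}
\smallskip
\small
\begin{tabular}{@{}lll@{}}
\toprule
Method & Assumption & Time\\
\midrule
\citet{bb} & independence given the label & polynomial\\
\citet{bman} & weak dependence, centered data & polynomial\\
\citet{wei}; \citet{cai} & expansion (vertex form) & optimization assumed\\
Enumeration & expansion & $\exp(\tilde O(d))$\\
Polynomial kernel & expansion & $\poly(d)\exp(\tilde O(1/\gamma))$\\
\midrule
Algorithm~\ref{alg} & expansion & $(d/\gamma)^{O(\log(1/\gamma))}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results}

\begin{theorem}\label{thm:target}
Let $f$ be $(k,\gamma)$-separable and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the classifier $h$ of Algorithm~\ref{alg} satisfies the following.
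\begin{enumerate}
\item[(a)] If the instance is $(\ell,\Lambda,\varepsilon_0)$-reachable, take $t=2\ell$ and $\xi=\varepsilon/(\Lambda\ell)$. Then $T(h\ne f)\le\varepsilon_0+\varepsilon$.
\item[(b)] If the instance is $(\phi,\alpha)$-expanding, put $\beta=\alpha\varepsilon/2$ and take $t=4\lceil(4/\phi)\ln(1/\beta)\rceil$ and $\xi=\phi\beta^3/2$. Then $T(h\ne f)\le\varepsilon$.
\end{enumerate}
\end{theorem}

By \eqref{eq:time}, the time is $\exp(\mathrm{polylog}\,d)$ whenever $k$ and $\ell$ (or $1/\phi$) are polylogarithmic in $d$, and $K$, $\Lambda$, $1/\gamma$, $1/\alpha$, $1/\varepsilon$ and $1/\delta$ are at most quasi-polynomial.

\begin{proof}
Assume the conclusion of Theorem~\ref{thm:main}. Define
\[
\Delta_c(x)=\min_{c'\ne c}D_{c'}(x)-D_c(x),\qquad S_j=\{x\in\Omega:\Delta_{f(x)}(x)\ge t+1-2j\}.
\]
The sets $S_j$ increase with $j$, and $S_0$ contains the anchored points. Each $\Delta_c$ changes by at most $2$ along an edge that is not stretched. Since edges preserve $f$, such an edge leads from $S_j$ into $S_{j+1}$. On $S_{t/2}$ we have $\Delta_{f(x)}(x)\ge1$, and so $h=f$ there.

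(a) The sequences that start at an unanchored point or use a stretched edge have mass at most $\Lambda\ell\xi=\varepsilon$. Almost all other sequences end in $S_\ell$. Hence $T(S_\ell)\ge1-\varepsilon_0-\varepsilon$.

(b) Call part $i$ good if $\mu_i(\text{stretched})\le\phi\beta/2$ and $Q_i(\Sigma\setminus S_0)\le\alpha/2$. We have $Q(\Sigma\setminus S_0)\le\xi/\alpha$. By Markov's inequality, the other parts have total $Q$-mass at most
\[
\frac{2\xi}{\phi\beta}+\frac{2\xi}{\alpha^2}=\beta^2+\frac{\phi\beta^3}{\alpha^2}\le\beta .
\]
Fix a good part and put $v_j=Q_i(S_j)$. Then $v_0\ge\alpha/2\ge\beta$. An unstretched edge leaving $S_j$ ends in $S_{j+1}\setminus S_j$, and the second endpoint of $\mu_i$ has law $Q_i$. So, as long as $v_j\le1-\beta$,
\[
v_{j+1}-v_j\ge\phi\min\{v_j,1-v_j\}-\frac{\phi\beta}2\ge\frac\phi2\min\{v_j,1-v_j\}.
\]
While $v_j\le1/2$, it grows by a factor of at least $1+\phi/2\ge e^{\phi/4}$ per step, so $v_{t/4}>1/2$. After that, $1-v_j$ shrinks by a factor of $1-\phi/2$ per step until it is at most $\beta$. Hence $v_{t/2}\ge1-\beta$. It follows that $Q(h\ne f)\le2\beta=\alpha\varepsilon$, and so $T(h\ne f)\le\varepsilon$.
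\end{proof}

\subsubsection{The transductive objective}

Graph-cut transduction minimizes a fitting term plus a penalty for edges whose ends receive different labels. A population form of this objective is
\[
\cost(h)=P(h(x)\ne f(x))+\mu(h(x)\ne h(x')).
\]
The true labelling has cost zero. We can come within $\varepsilon$ of this value with no assumption on connectivity.

\begin{corollary}
Let $f$ be $(k,\gamma)$-separable, and run Algorithm~\ref{alg} with $t=\lceil8/\varepsilon\rceil$ and $\xi=\varepsilon/2$. Draw $\tau$ uniformly from $\{1,\dots,t+1\}$. Let $h_\tau(x)=c$ if $\Delta_c(x)\ge\tau$, and let $h_\tau(x)=1$ if there is no such $c$. With probability at least $1-\delta$ over the samples, $\Ex_\tau\cost(h_\tau)\le\varepsilon$.
\end{corollary}

\begin{proof}
At each point at most one $\Delta_c$ is positive, so $h_\tau$ is well defined. It is correct on anchored points. If $h_\tau(x)\ne h_\tau(x')$, then for some $c$ exactly one of $\Delta_c(x)$ and $\Delta_c(x')$ is at least $\tau$. At most two classes can play this role. On an unstretched edge, each does so for at most two values of $\tau$. Hence $\Ex_\tau\cost(h_\tau)\le\xi+4/(t+1)\le\varepsilon$.
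\end{proof}

\subsubsection{Noisy labels and edges}

\begin{corollary}
Let $\nu<1$ be known. Suppose that, independently with probability $\nu$, each source label is replaced by a uniformly random label, and each edge is replaced by two independent draws from $Q$. Then all the guarantees above hold for the clean instance, with the costs multiplied by $\poly(1/(1-\nu))$.
\end{corollary}

\begin{proof}
The learner can sample pure noise. It gives a fresh source point a random label, and pairs the first endpoints of two fresh observed edges. Fix a rule for choosing subgradients. Let $\mathbf{g}$ be the subgradient on an observed example and edge, and let $\mathbf{g}'$ be the subgradient on pure noise. Then $(\mathbf{g}-\nu\mathbf{g}')/(1-\nu)$ is an unbiased subgradient of the clean loss \eqref{eq:loss}, of norm at most $6/(1-\nu)$. Use this bound in place of $3$ in the step size and in the choice of $N$.
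\end{proof}

\subsubsection{The dependence on the horizon is necessary}

We reduce from learning with errors \citep{regev} with a binary secret. For $n\ge6$ set
\[
E=n+1,\qquad\eta=4E+4,\qquad q_1=2(n+3)\eta,\qquad q_2=q_1+\eta,\qquad q=q_1q_2 .
\]
In the problem $\mathrm{LWE}_n$, one draws independent samples $(\ba,b)\in\Z_q^n\times\Z_q$ and must distinguish two cases with constant advantage. In the \emph{null} case the samples are uniform. In the \emph{planted} case, $\ba$ is uniform and $b=\ip{\ba}{\bs}+e \bmod q$. Here $\bs\in\{0,1\}^n$ is a fixed random secret, and $e$ is a discrete Gaussian of width $n$, truncated to $|e|\le q_1$.

Binary secrets in dimension $n$ are as hard as general secrets in dimension $\Theta(n/\log n)$, up to a polynomial change in the noise \citep{blprs}, and the best known algorithms for the latter problem are exponential. Accordingly, our hardness hypothesis is that $\mathrm{LWE}_n$ requires time $2^{\Omega(n/\log n)}$. The reduction itself is unconditional.

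\begin{theorem}\label{thm:lower}
Let $U=(n+2)q_1+1=\Theta(n^3)$. Consider instances with $K=2$ and $d=n+1$ that are $(1,\gamma)$-separable for $\gamma=1/(2(n+2)^2q_1)$, are $(2n+2,\,4U^2,\,0)$-reachable, and are $(1/(8U^2),\,1/4)$-expanding. Suppose that on every such instance an algorithm, given source examples, edges and unlabelled target points, returns with probability at least $9/10$ a classifier of target error at most $\varepsilon=1/(32U^2)$. If training and evaluation take time at most $\mathcal T$, then $\mathrm{LWE}_n$ can be solved in time $\mathcal T\cdot\poly(n)$.
\end{theorem}

Under the hypothesis, propagation over $\ell$ edges thus needs time $2^{\Omega(\ell/\log\ell)}$, even when $d$, $\Lambda$, $1/\gamma$ and $1/\varepsilon$ are polynomial in $\ell$. Theorem~\ref{thm:target}(a) solves the same instances in time $2^{O(\ell\log^3\ell)}$. In terms of conductance, the lower bound is $\exp(\phi^{-\Omega(1)})$.

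\begin{proof}
\emph{Two moduli.} For $i\in\{1,2\}$, map a sample to $\ba'=\lfloor\ba/q'\rfloor$ and $b'=\lfloor b/q'\rfloor$, where $q'=q/q_i$ and residues are taken in $\{0,\dots,q-1\}$. In the null case $(\ba',b')$ is uniform modulo $q_i$. In the planted case, write $\ba=q'\ba'+\mathbf{r}$. Then
\[
b'\equiv\ip{\ba'}{\bs}+e'\pmod{q_i},\qquad e'=\lfloor(e+\ip{\mathbf{r}}{\bs})/q'\rfloor .
\]
For fixed $\bs$, the error $e'$ is independent of $\ba'$, and $|e'|\le E$.

\emph{The instance.} Let $\mathcal A=\{0,\dots,q_1-1\}^n$ and $\mathcal I=\{-q_1,\dots,(n+1)q_1\}$, so that $|\mathcal I|=U$. The vertices are the pairs $(\ba,u)\in\mathcal A\times\mathcal I$. Dividing by $(n+2)q_1$ places them in the unit ball. The \emph{height} of a vertex is $y=u-\ip{\ba}{\bs}$, and its class is $\sign(y+1/2)$. The test $(y+1/2)/((n+2)^2q_1)$ shows that this labelling is $(1,\gamma)$-separable. All heights satisfy $|y|\le(n+1)q_1$.

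The source $P$ is uniform on the vertices with $u$ at an end of $\mathcal I$. The upper end is positive and the lower end is negative, whatever the secret. To draw an edge, choose $i\in\{1,2\}$ uniformly, convert a fresh sample to $(\ba',b')$ modulo $q_i$, and choose $u,u'\in\mathcal I$ uniformly and independently. \emph{Accept} if $\ba'\in\mathcal A$ and no integer in
\[
[\min(u,u')-E,\ \max(u,u')+E]
\]
is congruent to $b'$ modulo $q_i$. On acceptance, output the edge $((\ba',u),(\ba',u'))$. Otherwise output a \emph{hub edge}, made of two independent uniform source vertices of one uniformly chosen class. Take $T=Q$. All these samples can be generated without knowing $\bs$.

In both cases, acceptance has probability at most $2q_2/U\le1/2$, so hub edges have mass at least $1/2$. The accepted edges with a given $\ba$ have mass at most $q_1^{-n}$. Also $q_2^{-n}\ge q_1^{-n}/2$, because $n\eta\le q_2/2$.

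\emph{Paths in the planted case.} In terms of heights, an edge is rejected modulo $q_i$ exactly when its interval of heights, widened by $E$ on each side, meets $e'+q_i\Z$. The interval of an accepted edge therefore avoids $0$, so edges preserve labels. Call an edge between vertices with the same $\ba$ \emph{safe} if, for some $i$, its interval widened by $2E$ avoids $q_i\Z$. It is always accepted for that $i$, so its mass is at least $q_1^{-n}/(4U^2)$.

Consecutive terms of
\[
0<q_1<q_2<2q_1<2q_2<\dots<(n+2)q_1<(n+2)q_2
\]
differ by at least $\eta$, and each positive term is a multiple of only one modulus. Call the midpoints of these gaps, rounded down, \emph{waypoints}. Each is more than $2E$ away from all terms. An edge whose heights lie between two consecutive waypoints, inclusive, is therefore safe.

Route a positive vertex $v$ to the positive source vertex with the same $\ba$, through all waypoints between their heights. This takes at most $2n+2$ edges. All of them are safe, except possibly the first when the height $y$ of $v$ lies in $[0,2E]$. In that case the first edge goes to height $q_1/2$, and for either modulus it is accepted exactly when $e'<y-E$. This condition is necessary for any edge at $v$ to be accepted. So the first edge has mass at least $Q(v)/U$, and no other route uses it. Route negative vertices in the mirror image of this construction.

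Give the route of $v$ weight $Q(v)$, and let source vertices stay in place. A safe edge carries weight at most $q_1^{-n}$. Hence every edge carries at most $4U^2$ times its mass. Each source vertex $v$ receives weight at most $q_1^{-n}+q_1^{-n}/2=3P(v)$. Reversing the routes and padding them with repeated vertices proves reachability.

\emph{Expansion in the planted case.} Take the two classes as the parts, and let $\Sigma$ be the set of source vertices. In each class $\Sigma$ has $Q$-mass at least $1/4$, and $Q\le3P$ on $\Sigma$. This gives conditions 2 and 3 of Definition~\ref{def:exp}.

For condition 1, fix a class $\Omega_i$, of mass $\omega\ge1/4$. For all $v,v'\in\Omega_i$, send weight $Q_i(v)Q_i(v')$ along the route of $v$, then a hub edge, and then the reversed route of $v'$. A directed edge of a route carries at most $4U^2$ times its $\mu_i$-mass. A hub edge carries at most $(3q_1^{-n}/(2\omega))^2$ and has $\mu_i$-mass at least $q_1^{-2n}/(4\omega)$. The ratio is at most $36\le4U^2$. Hence, for every $S\subseteq\Omega_i$,
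\[
Q_i(S)(1-Q_i(S))\le4U^2\,\mu_i(x\in S,\ x'\notin S),
\]
which gives conductance at least $1/(8U^2)$.

\emph{The test.} Run the algorithm to obtain $h$, using a default output whenever a time limit is exceeded. In the planted case, $Q(h\ne f)\le\varepsilon$ with probability at least $9/10$. The hub edges give $P\le2Q$. So in that event
\[
\cost(h)\le2\varepsilon+2\varepsilon=1/(8U^2).
\]
In the null case, each edge $((\ba,u),(\ba,u+1))$ is accepted modulo $q_1$ with probability at least $1-(2E+2)/q_1\ge1/2$. Its mass is therefore at least $q_1^{-n}/(4U^2)$. For each $\ba$, any classifier either mislabels one of the two source vertices, each of mass $q_1^{-n}/2$, or disagrees across one of these edges. Summing over $\ba$ gives $\cost(h)\ge1/(4U^2)$ for every $h$. Estimating $\cost(h)$ from $O(U^4)$ fresh samples distinguishes the two cases.
\end{proof}

\section{Conclusion}

We showed that label propagation on an unseen population graph can be carried out from independent edges by convex optimization. For linear classifiers, and for nearest neighbor rules with few prototypes and an unknown asymmetric metric, this turns expansion into a quasi-polynomial algorithm for unsupervised domain adaptation. The exponent is nearly linear in the number of edges a label must cross, and under the hardness hypothesis for learning with errors this is necessary.

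Three limitations remain. The number of labelled source examples is quasi-polynomial, like the time. Random noise of any constant rate is tolerated, but our analysis covers adversarial errors in labels or edges only when they are too rare to appear in the sample. Finally, we do not know whether polynomial time is possible at constant conductance and inverse polynomial margin.

\end{document}
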